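# Gaussian-Mixture-Model Q-Functions Approximate Semiconcave Functions at the Rate of Smooth Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu and Slavakis showed that Gaussian-mixture-model Q-functions (GMM-QFs) are universal approximators. This paper strengthens their theorem to an error bound that needs only *one-sided* smoothness. In dimension $d$, the uniform error attainable with $K$ Gaussians is controlled by the positive part of the second differences of the target at scale $K^{-1/d}$. In particular, convex and semiconcave functions are approximated at the rate $K^{-2/d}$, with no logarithmic loss and no assumption on their kinks. For each fixed such function the error is even $o(K^{-2/d})$. The worst-case rate is optimal up to a logarithm, with no restriction on the parameters. Full covariance matrices are essential when $d\ge3$: with diagonal ones and polynomially bounded weights, the best exponent is exactly $1/(d-1)$. The results apply to the nonsmooth optimal Q-functions of smooth Markov decision processes.

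## I. Introduction

Reinforcement learning (RL) seeks a policy of least long-term cost in a Markov decision process (MDP), usually by estimating the optimal Q-function [2]. On a continuous state space the estimate must come from a parametric class. The size of the model needed for a given accuracy is therefore a basic question.

Vu and Slavakis [1] proposed GMM-QFs, which are linear combinations of $K$ Gaussians with learnable means and full covariance matrices. Their main theorem [1, Thm. 4] states that these models are dense in the continuous functions on a compact set, and in the corresponding $L_2$ spaces. It gives no bound on $K$, and it does not distinguish full from diagonal covariance matrices. Rates for smooth targets do not settle the matter, because the minimum in the Bellman equation creates kinks even when the costs and dynamics are smooth. What survives the minimum is *semiconcavity*, an upper bound on second differences [3].

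For isotropic Gaussians, wavelet-type rates are due to Kyriazis and Petrushev [4] and to Hangelbroek and Ron [5]. In the uniform norm, [5] gives the rate $K^{-s/d}$ for targets with Besov smoothness $s$ in $L_{d/s}$. A kink along a hypersurface allows smoothness at most $1+1/p$ in $L_p$, so this theory stops at $K^{-1/(d-1)}$. For anisotropic Gaussians, Erb, Hangelbroek, and Ron [6] obtained curvelet rates in $L_2(\mathbb R^2)$. More recently, Daniels and Rigollet [7] bounded the size of general splat models for Lipschitz targets, and Darrow [8] found sharp rates for piecewise analytic targets on the line.

The rate $K^{-2/d}$ for nonsmooth convex or semiconcave targets is known for other architectures. Maxima or minima of $K$ affine or quadratic functions attain it [9], [10]. Abdelkader and Mount [11] attain it for distance functions of polytopes, by a normalized partition of unity on ellipsoids. Smoothed minima are studied in [12]. These constructions rely on a minimum, a maximum, or a quotient, and none of these is available in a sum of Gaussians.

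The contributions of this paper are as follows.

- **(C1)** A one-sided Jackson inequality is proved for GMM-QFs (Theorem 2). It implies all three parts of [1, Thm. 4] and gives the uniform rate $K^{-2/d}$ on semiconcave functions. For $d\geq3$ this improves the exponent $1/(d-1)$, which appears to be the best previously available for sums of Gaussians.
- **(C2)** The rate is optimal up to a logarithm (Theorem 3). Diagonal covariance matrices with polynomially bounded weights cannot beat the exponent $1/(d-1)$ (Theorem 4).
- **(C3)** For smooth MDPs, including deterministic ones, these results give error bounds for Bellman-residual minimizers and their greedy policies, with an explicit rate in $K$ (Proposition 6).

Section II fixes the notation, Section III states the approximation theorems, and Section IV applies them to MDPs. Section V concludes. All proofs are in the appendices.

## II. Bellman Mappings and Semiconcavity

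### A. Notations

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$, and $B_r$ the closed ball of radius $r$ about the origin. The symbol $\preceq$ denotes the order on symmetric matrices. Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$, and $\asymp$, depend only on $d$ unless stated otherwise.

### B. Bellman mappings

The action space $\mathfrak A$ is finite. Action $a$ at state $s\in\mathbb R^d$ incurs the loss $g(s,a)$ and leads to the state $s'=\Phi(s,a,w)$. Here $\Phi$ is measurable, and the noise $w$ has a fixed, possibly degenerate, law. For a discount factor $\alpha\in(0,1)$ and a measurable policy $\mu$, let

$$
(\mathcal T^\diamond Q)(s,a):=g(s,a)+\alpha\,\mathbb E\min_{a'}Q(s',a'),\qquad
(\mathcal T^\diamond_\mu Q)(s,a):=g(s,a)+\alpha\,\mathbb E\,Q(s',\mu(s')).
$$

For bounded $g$, both mappings are $\alpha$-contractions in the uniform norm [2]. Their fixed points are denoted by $Q^\diamond$ and $Q^\diamond_\mu$.

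### C. A one-sided modulus of smoothness

Write $\Delta_h^2f(z):=f(z+h)+f(z-h)-2f(z)$. For $f\in C(B_2)$, let $\|f\|_\infty:=\max_{B_2}|f|$ and

$$
\omega^+(f,t):=\sup\{\Delta_h^2f(z)\;:\;|h|\le t,\ z\pm h\in B_2\}\ge0 .
$$

There is no absolute value in this definition, so $\omega^+$ vanishes on every concave function. For $0<\beta\le2$, define

$$
\mathcal S^\beta:=\{f\in C(B_2)\;:\;\|f\|_\infty\le1,\ \ \omega^+(f,t)\le t^\beta\ \text{for all }t>0\}.
$$

The class $\mathcal S^2$ consists of the continuous functions, bounded by one, for which $|z|^2/2-f(z)$ is convex. The usual Hölder–Zygmund ball is the subset $\mathcal H^\beta:=\mathcal S^\beta\cap(-\mathcal S^\beta)$. The class $\mathcal S^\beta$ is closed under pointwise minima, whereas $\mathcal H^\beta$ is not when $\beta>1$.

## III. The Class of GMM Q-Functions

### A. Definition of GMM-QFs

As in [1], let

$$
\mathcal Q_K:=\Bigl\{z\mapsto\sum_{k=1}^K\xi_k\,e^{-(z-m_k)^\top\Sigma_k^{-1}(z-m_k)}\;:\;\xi_k\in\mathbb R,\ m_k\in\mathbb R^d,\ \Sigma_k\succ0\Bigr\}.
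$$

The numbers $\xi_k$ are the *weights*. The class is invariant under invertible affine changes of variables. Hence the compactness assumption of [1] may be normalized as follows.

**Assumption 1.** The domain $\mathfrak Z$ is a compact subset of $B_1$.

### B. Representational capacity of GMM-QFs

**Theorem 2 (One-sided Jackson inequality).** Let Assumption 1 hold, let $f\in C(B_2)$ and $K\ge1$, and put

$$
\varepsilon_K(f):=\omega^+(f,K^{-1/d})+K^{-2/d}\|f\|_\infty .
$$

There exists $Q\in\mathcal Q_K$, with weights bounded by $CK^{2/d}\varepsilon_K(f)$, that has the following properties.

**(i)** $\sup_{\mathfrak Z}|f-Q|\le C\varepsilon_K(f)$.

**(ii)** $\|f-Q\|_{L_2(\mathfrak P)}\le C\varepsilon_K(f)$ for every Borel probability measure $\mathfrak P$ on $\mathfrak Z$.

**(iii)** If $f$ vanishes outside $B_1$ and is extended by zero, then $\|f-Q\|_{L_2(\mathbb R^d)}\le C\varepsilon_K(f)$.

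In addition:

**(iv)** If $f$ is the difference of two continuous convex functions on $B_2$, and in particular if $f\in\mathcal S^2$, then $\inf_{Q\in\mathcal Q_K}\sup_{\mathfrak Z}|f-Q|=o(K^{-2/d})$ as $K\to\infty$.

*Proof:* See Appendix C. ∎

Theorem 2 contains [1, Thm. 4]. Indeed, every continuous function on $\mathfrak Z$ extends to some $f\in C(B_2)$, and $\varepsilon_K(f)\to0$ by uniform continuity. The two $L_2$ density statements then follow by dilation and the density of compactly supported continuous functions. On $\mathcal S^\beta$, the theorem gives the rate $K^{-\beta/d}$, which is the classical rate for the smaller class $\mathcal H^\beta$.

The proof reduces to convex functions by an argument of Hyers–Ulam type [13]. It smooths a convex function by a log-Laplace transform, whose self-concordance is known from [14], [15]. It then covers the domain by ellipsoids of the Hessian metric, as in [18, §1.4]. The ellipsoids are counted by integrating a Hessian determinant, a device used by Klartag [16]; related counts for Macbeath regions appear in [11], [17]. Gaussians are distributed over scales in the manner of [19], [5], [6].

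The additional difficulty is that Gaussians have tails, and the tails of many thin ellipsoids may meet at one point. The key step is to approximate each local piece to an accuracy proportional to the volume of its ellipsoid. The estimates (10) and (11) below show that this controls all tails without a logarithmic loss.

### C. Limits of the representational capacity

**Theorem 3 (Optimality).** For every $0<\beta\le2$ and $K\ge1$, there exists $f\in\mathcal H^\beta$ such that

$$
\|f-Q\|_{L_1(B_1)}\ge c\,(K\log 2K)^{-\beta/d}\qquad\text{for all }Q\in\mathcal Q_K .
$$

Consequently, for every $1\le p\le\infty$,

$$
c\,(K\log2K)^{-\beta/d}\le\sup_{f\in\mathcal S^\beta}\ \inf_{Q\in\mathcal Q_K}\|f-Q\|_{L_p(B_1)}\le C\,K^{-\beta/d}.
$$

*Proof:* See Appendix D. ∎

The next theorem shows that the off-diagonal entries of the covariance matrices change the exponent.

**Theorem 4 (Diagonal covariance matrices).** Let $d\ge2$.

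**(i)** Let $f_0$ be the sum of $-|z_1+\dots+z_d|$ and any affine function. Suppose that $Q\in\mathcal Q_K$ has diagonal covariance matrices and weights bounded by $W\ge1$. Then, for $1\le p\le\infty$,

$$
\|f_0-Q\|_{L_p(B_1)}\ge c\,\bigl[K^{-1/(d-1)}(\log 2KW)^{-3/2}\bigr]^{1+1/p}.
$$

**(ii)** For every $\kappa>0$, $f\in\mathcal S^2$, and $K\geq 1$, there exists $Q\in\mathcal Q_K$ with isotropic covariance matrices and weights bounded by $C_\kappa$ such that $\sup_{B_1}|f-Q|\le C_\kappa K^{-1/(d-1)+\kappa}$.

*Proof:* See Appendix E. ∎

Thus uniform accuracy $\varepsilon$ on $\mathcal S^2$ takes $O(\varepsilon^{-d/2})$ full-covariance Gaussians with bounded weights. It takes $\varepsilon^{-(d-1)+o(1)}$ diagonal ones, even if their weights may grow polynomially in $K$. The separation is polynomial in the uniform norm for $d\ge3$, and in $L_2(B_1)$ for $d\ge5$.

For $d\geq3$, part (i) needs some restriction on the weights. Each function $e^{j(z_1+\dots+z_d)}$ is a uniform limit on $B_1$ of multiples of isotropic Gaussians. Jackson's theorem for polynomials in $e^{z_1+\dots+z_d}$ therefore approximates $-|z_1+\dots+z_d|$ with error $O(1/K)$ when the weights are unrestricted.

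## IV. Performance Analysis for Optimal Q-Functions

**Assumptions 5.** There exist $\beta\in[1,2]$, $L\ge1$, and $M>0$, with $\alpha L^\beta<1$, such that the following hold on $\mathbb R^d$ for all $a$, $w$, and $h$.

**(i)** The loss $g(\cdot,a)$ is bounded by $M$, is $M$-Lipschitz, and satisfies $\Delta_h^2g(\cdot,a)\le M|h|^\beta$.

**(ii)** The mapping $\Phi(\cdot,a,w)$ is $L$-Lipschitz and satisfies $|\Delta_h^2\Phi(\cdot,a,w)|\le M|h|^\beta$.

**(iii)** The mapping $\Phi(\cdot,a,w)$ takes a fixed compact state space $\mathfrak S\subset B_1$ into itself.

Let $\mathcal Q_K^{\mathfrak A}$ consist of the functions $Q$ with $Q(\cdot,a)\in\mathcal Q_K$ for every $a$. These are instances of the action-dependent model of [1, Rem. 2], with $K|\mathfrak A|$ shared Gaussians. Let $\|\cdot\|_{\mathfrak S}$ be the uniform norm on $\mathfrak S\times\mathfrak A$, and set

$$
\ell:=\frac{M}{1-\alpha L},\qquad \Lambda:=\frac{M(1+\alpha\ell)}{1-\alpha L^\beta},\qquad \Gamma:=\Lambda+\frac M{1-\alpha}.
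$$

**Proposition 6.** Under Assumptions 5, the following hold for every $K\ge1$.

**(i)** Some $Q\in\mathcal Q_K^{\mathfrak A}$ satisfies $\|Q-Q^\diamond\|_{\mathfrak S}\le C\Gamma K^{-\beta/d}$.

**(ii)** Let $\hat Q$ minimize the residual $\|Q-\mathcal T^\diamond Q\|_{\mathfrak S}$ over $\mathcal Q_K^{\mathfrak A}$ to within $\delta$. Let $\mu$ be greedy for $\hat Q$, with ties broken in a fixed order. Then

$$
\|\hat Q-Q^\diamond\|_{\mathfrak S}\le\frac{C\Gamma K^{-\beta/d}+\delta}{1-\alpha},\qquad
\|Q_\mu^\diamond-Q^\diamond\|_{\mathfrak S}\le\frac{2\alpha\,(C\Gamma K^{-\beta/d}+\delta)}{(1-\alpha)^2}.
$$

*Proof:* See Appendix F. ∎

The separation of Theorem 4 already occurs among these MDPs.

**Example 7.** Let $\mathfrak S=B_1$, $\mathfrak A=\{-1,1\}$, and $\Phi(s,a,w)=s$. Let $g(\cdot,a)$ be smooth, compactly supported, and equal to $a\sum_is_i$ on $B_1$. Assumptions 5 hold with $\beta=2$ and $L=1$. On $B_1$,

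$$
Q^\diamond(s,a)=a\sum\nolimits_is_i-\frac{\alpha}{1-\alpha}\Bigl|\sum\nolimits_is_i\Bigr|.
$$

This is a multiple of a function $f_0$ from Theorem 4(i).

## V. Conclusions

GMM-QFs approximate semiconcave functions at the rate classically reserved for twice differentiable ones. For $d\geq3$ and polynomially bounded weights, this is possible only with non-diagonal covariance matrices. This gives a quantitative reason for optimizing over the whole manifold of positive definite matrices, as is done in [1].

Two questions remain open. The bounds in Theorem 3 differ by the factor $(\log 2K)^{\beta/d}$. Also, the results concern best approximations and nearly global residual minimizers. They do not show that the Riemannian policy iteration of [1] finds such models.

## Appendix A: Approximation of a Bump Function

Put $\Theta(z):=(1+|z|)^{-d-1}$. For $0<h\le1$,

$$
h^{-d}\int_{B_3}\Theta\bigl((z-y)/h\bigr)\,dy\lesssim\Theta(z). \tag{1}
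$$

For $|z|\le6$ this follows from the integrability of $\Theta$. For $|z|>6$ it follows from $|z-y|\ge|z|/2$.

Fix $\theta\in(0,1/8]$ and $m:=\lceil2d/\theta\rceil$. Constants in Appendices A and B may also depend on $\theta$. The choice $\theta=1/8$ suffices everywhere except in Theorem 4(ii). The following lemma is a variant of [5, Lemma 3].

**Lemma 8.** Let $\varphi\in C^m(\mathbb R^d)$ be supported in $B_1$, with $\|\varphi\|_{C^m}\le1$. For every $0<\tau\le1$, there is a sum $G$ of at most $C\tau^{-\theta}$ isotropic Gaussians, with weights bounded by $C$, such that $|\varphi-G|\le C\tau\Theta$ on $\mathbb R^d$.

*Proof:* Let $h:=\tau^{1/m}$, $\gamma(x):=\pi^{-d/2}e^{-|x|^2}$, and

$$
k_h(x):=\sum_{l=1}^m(-1)^{l+1}\binom ml(lh)^{-d}\gamma\Bigl(\frac x{lh}\Bigr).
$$

Then

$$
(\varphi-\varphi*k_h)(z)=\int\sum_{l=0}^m(-1)^l\binom ml\varphi(z-lhx)\,\gamma(x)\,dx .
$$

The inner sum is $O(h^m|x|^m)$. For $|z|\ge2$, it vanishes unless $|x|\ge|z|/(2m)$. Hence $|\varphi-\varphi*k_h|\lesssim h^m\Theta$.

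Define the Riemann sum

$$
G(z):=h^{2d}\sum_{\nu\in\mathbb Z^d}\varphi(h^2\nu)\,k_h(z-h^2\nu).
$$

It has $O(h^{-2d})=O(\tau^{-\theta})$ Gaussian terms, with weights $O(h^d)$. Fix $z$ and put $\psi(y):=\varphi(y)k_h(z-y)$. By the Leibniz rule and (1), the derivatives of $\psi$ of order $m$ have $L_1$ norm $O(h^{-m}\Theta(z))$. Since $m>d$, Poisson summation gives

$$
|G(z)-(\varphi*k_h)(z)|\le\sum_{\nu\ne0}|\hat\psi(2\pi\nu/h^2)|\lesssim h^{2m}h^{-m}\Theta(z)=\tau\Theta(z).\qquad∎
$$

## Appendix B: Approximation of Convex Functions

Fix a smooth $\chi\colon\mathbb R^d\to[0,1]$ that equals one on $B_1$ and is supported in $B_{3/2}$.

**Proposition 9.** Let $u_0\colon B_2\to[-1,1]$ be convex. For every $K\ge1$, there exists $Q\in\mathcal Q_K$, with weights bounded by $C$, such that

$$
|\chi u_0-Q|\le CK^{-2/d}\,\Theta\quad\text{on }\mathbb R^d .
$$

For fixed $u_0$, the factor $CK^{-2/d}$ can be replaced by $o(K^{-2/d})$.

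The proof occupies the rest of this appendix.

### A. Smoothing

Subgradients of $u_0$ at points of $B_{3/2}$ have norm at most $4$. The supremum $u_1$ of the corresponding supporting affine functions is convex and $4$-Lipschitz on $\mathbb R^d$, and it equals $u_0$ on $B_{3/2}$. With $b(z):=\sqrt{1+|z|^2}$, one has $\chi u_0=\chi(u_1+b)-\chi b$. It therefore suffices to approximate $\chi u$, where $u:=u_1+b$. The function $b$ is the special case $u_1=0$.

The conjugate $u^*(p):=\sup_z(p\cdot z-u(z))$ is bounded below by $-u(0)$ and is infinite outside $B_5$. It is finite on a ball of radius one, since $b(z)\ge|z|$. Thus, for $\lambda\ge1$,

$$
F_\lambda(z):=\log\int e^{\lambda(p\cdot z-u^*(p))}\,dp
$$

is a smooth convex function on $\mathbb R^d$. Put

$$
R_z(p):=u(z)+u^*(p)-p\cdot z,\qquad I_\lambda(z):=\int e^{-\lambda R_z(p)}\,dp,
$$

so that $F_\lambda=\lambda u+\log I_\lambda$.

The function $R_z$ is convex and nonnegative, and it vanishes at any $p_z\in\partial u(z)$. Hence $R_z((p+p_z)/2)\le R_z(p)/2$. This inequality, a change of variables, and $R_z\geq0$ give

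$$
2^{-d}I_\lambda\le I_{2\lambda}\le I_\lambda. \tag{2}
$$

Define

$$
v_\lambda:=\frac{F_{2\lambda}-F_\lambda+\frac d2\log2}{\lambda}=u+\frac1\lambda\log\frac{2^{d/2}I_{2\lambda}}{I_\lambda},\qquad r_\lambda:=\lambda(v_{2\lambda}-v_\lambda). \tag{3}
$$

By (2),

$$
|v_\lambda-u|\le d/\lambda,\qquad|r_\lambda|\le2d. \tag{4}
$$

Moreover, $r_\lambda$ equals $\frac12F_{4\lambda}-\frac32F_{2\lambda}+F_\lambda$ plus a constant.

### B. The Hessian metric

Let $\pi_{\lambda,z}$ be the probability measure with the log-concave density $e^{-\lambda R_z}/I_\lambda(z)$. The derivative $D^kF_\lambda(z)[h,\dots,h]$ is the $k$th cumulant of $\lambda p\cdot h$ under $\pi_{\lambda,z}$. In particular, $|\nabla F_\lambda|\le5\lambda$ and $\nabla^2F_\lambda\preceq25\lambda^2I$.

By Borell's lemma [23], any linear functional $X$ of a log-concave random vector satisfies $\mathbb E|X-\mathbb EX|^k\le C_k(\operatorname{Var}X)^{k/2}$. For $k\geq2$, the $k$th cumulant is a fixed linear combination of products of central moments of total order $k$. Therefore,

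$$
|D^kF_\lambda(z)[h,\dots,h]|\le C_k\,(h^\top\nabla^2F_\lambda(z)h)^{k/2},\qquad k\ge2. \tag{5}
$$

By (2), $\pi_{2\lambda,z}\le2^d\pi_{\lambda,z}$. Since $\operatorname{Var}X=\min_x\mathbb E(X-x)^2$, it follows that

$$
\nabla^2F_{2\lambda}\preceq2^{d+2}\,\nabla^2F_\lambda. \tag{6}
$$

Now fix $\lambda\ge1$, and define

$$
H(z):=\nabla^2F_\lambda(z)+\lambda I,\qquad|h|_z:=(h^\top H(z)h)^{1/2}.
$$

This metric has three properties, with constants independent of $\lambda$ and $u$.

*Slow variation.* There is $\rho\in(0,1]$ such that

$$
|h|_z\le\rho\quad\Longrightarrow\quad\tfrac12H(z)\preceq H(z+h)\preceq2H(z). \tag{7}
$$

Indeed, (5) and polarization give, for all $h'$,

$$
\Bigl|\frac d{dt}|h'|^2_{z+th}\Bigr|\le C\,|h|_{z+th}\,|h'|^2_{z+th}.
$$

Taking $h'=h\ne0$ shows that $t\mapsto1/|h|_{z+th}$ is $(C/2)$-Lipschitz. For small $\rho$, this gives $|h|_{z+th}\le2\rho$ on $[0,1]$. For any $h'\neq0$, the logarithmic derivative of $|h'|^2_{z+th}$ is then at most $2C\rho\le\log2$ in absolute value. This proves (7).

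*Smoothness of $r_\lambda$.* For every $k\ge0$,

$$
|D^kr_\lambda(z)[h_1,\dots,h_k]|\le C_k\,|h_1|_z\cdots|h_k|_z. \tag{8}
$$

The case $k=0$ is (4). For $k\ge2$, apply (5) to $F_\lambda$, $F_{2\lambda}$, and $F_{4\lambda}$, and then use (6) and polarization. For $k=1$, apply Taylor's formula to $r_\lambda(z+h)-r_\lambda(z)$ with $|h|_z=\rho$, using (7) and the cases $k=0,2$.

*Determinant bound.* The mapping $z\mapsto\nabla F_\lambda(z)+\lambda z$ is injective, being the gradient of a strongly convex function. Its Jacobian matrix is $H$, and it maps $B_3$ into $B_{8\lambda}$. Hence

$$
\int_{B_3}\det H(z)\,dz\lesssim\lambda^d. \tag{9}
$$

### C. A cover by ellipsoids

Let $E(z,t):=\{z+h:|h|_z\le t\rho\}$. Choose a maximal family of points $z_i\in B_{3/2}$ for which the ellipsoids $E_i:=E(z_i,1/8)$ are disjoint. The family is finite because $H\preceq26\lambda^2I$. Also, $E(z_i,1)\subset z_i+B_{\lambda^{-1/2}}\subset B_3$.

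The ellipsoids $E(z_i,1/2)$ cover $B_{3/2}$. To see this, let $z\in B_{3/2}$. By maximality, $E(z,1/8)$ meets some $E_i$. Two applications of (7) give $H(z_i)\preceq4H(z)$, so $|z-z_i|_{z_i}\le3\rho/8$.

The ellipsoids $E(z_i,1)$ have bounded overlap. If $z\in E(z_i,1)$, then (7) shows that $E_i\subset E(z,2)$ and $\operatorname{vol}E_i\gtrsim\operatorname{vol}E(z,2)$. Since the $E_i$ are disjoint, this happens for $O(1)$ indices.

Set

$$
A_i:=\rho^{-1}H(z_i)^{1/2},\qquad\eta_i:=\lambda^{-d/2}\sqrt{\det H(z_i)}\ \ge1 .
$$

Then $\operatorname{vol}E_i\asymp\lambda^{-d/2}/\eta_i$. By (7), $\int_{E_i}\det H\gtrsim\lambda^{d/2}\eta_i$. Summing over $i$ and using (9) gives

$$
\sum\nolimits_i\eta_i\lesssim\lambda^{d/2}. \tag{10}
$$

Next, $|A_i(z-z_i)|\ge\sqrt\lambda\,|z-z_i|$, while $\sqrt\lambda\,|y-z_i|\le1$ for $y\in E_i$. Thus $\Theta(A_i(z-z_i))\lesssim\Theta(\sqrt\lambda(z-y))$ for all $y\in E_i$. Averaging over the disjoint sets $E_i$ and applying (1) gives

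$$
\sum\nolimits_i\eta_i^{-1}\,\Theta(A_i(z-z_i))\lesssim\lambda^{d/2}\int_{B_3}\Theta(\sqrt\lambda(z-y))\,dy\lesssim\Theta(z). \tag{11}
$$

### D. Approximation at one scale

Fix a smooth $\psi\colon\mathbb R^d\to[0,1]$ that equals one on $B_{1/2}$ and is supported in $B_1$. Define

$$
\psi_i(z):=\psi(A_i(z-z_i)),\qquad\chi_i:=\chi\,\psi_i\prod\nolimits_{l<i}(1-\psi_l).
$$

By the covering property, $\sum_i\chi_i=\chi\,\bigl(1-\prod_i(1-\psi_i)\bigr)=\chi$.

Any point $z$ lies in the support of only $O(1)$ functions $\psi_l$. For those, (7) gives $|A_lh|\lesssim|h|_z$. Since also $|h|\le|h|_z$, each $\chi_i$ satisfies bounds of the form (8). By the Leibniz rule and (7), the functions

$$
\varphi_i(y):=(\chi_ir_\lambda)(z_i+A_i^{-1}y)
$$

are supported in $B_1$ and satisfy $\|\varphi_i\|_{C^m}\lesssim1$.

Let $0<\tau\le1$. Apply Lemma 8 to $\varphi_i$ with accuracy $\tau/\eta_i$, and call the result $G_i$. The function

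$$
G_{\lambda,\tau}(z):=\sum\nolimits_iG_i(A_i(z-z_i))
$$

is a sum of Gaussians with bounded weights. By (11),

$$
|\chi r_\lambda-G_{\lambda,\tau}|\lesssim\tau\,\Theta. \tag{12}
$$

By (10) and $\eta_i\ge1$, its number of terms satisfies

$$
N(\lambda,\tau)\lesssim\tau^{-\theta}\sum\nolimits_i\eta_i^\theta\lesssim\tau^{-\theta}\lambda^{d/2}. \tag{13}
$$

### E. Summation over scales

For any integer $J\ge0$, definition (3) gives

$$
v_{2^J}=v_1+\sum_{j=0}^{J-1}2^{-j}r_{2^j}.
$$

The derivatives of $F_1$ and $F_2$ are cumulants of bounded random vectors. Together with (4), this gives $\|\chi v_1\|_{C^m}\lesssim1$. After a dilation, Lemma 8 approximates $\chi v_1$ to within $C2^{-J}\Theta$ by a sum $G$ of $O(2^{\theta J})$ Gaussians. Let

$$
Q:=G+\sum_{j=0}^{J-1}2^{-j}\,G_{2^j,\,4^{j-J}}.
$$

By (4) and (12),

$$
|\chi u-Q|\lesssim\Bigl(2^{-J}+\sum_{j=0}^{J-1}2^{-j}4^{j-J}\Bigr)\Theta\lesssim2^{-J}\Theta .
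$$

Since $2\theta<d/2$, estimate (13) bounds the number of terms of $Q$ by a constant times

$$
2^{\theta J}+\sum_{l=1}^JN(2^{J-l},4^{-l})\lesssim2^{\theta J}+2^{Jd/2}\sum_{l=1}^J2^{-l(d/2-2\theta)}\lesssim2^{Jd/2}. \tag{14}
$$

Choose the largest $J$ for which this bound fits the budget, and use $Q=0$ if there is none. This proves the first assertion of Proposition 9.

### F. A fixed function

First, $r_\lambda\to0$ almost everywhere as $\lambda\to\infty$. By Alexandrov's theorem [24, §6.4], a convex function has a second-order Taylor expansion at almost every point. Let $z$ be such a point for $u$. Its Hessian $S$ there satisfies $S\succeq\nabla^2b(z)\succ0$. The convex functions

$$
U_\lambda(h):=\lambda\bigl[u(z+h/\sqrt\lambda)-u(z)-p_z\cdot h/\sqrt\lambda\bigr]
$$

converge locally uniformly to $\frac12h^\top Sh$. Their conjugates are $U_\lambda^*(q)=\lambda R_z(p_z+q/\sqrt\lambda)$.

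Fix $q$. For large $\lambda$, the concave function $q\cdot h-U_\lambda(h)$ vanishes at the origin and is negative on a fixed large sphere. Its supremum is therefore attained inside that sphere, and so $U_\lambda^*(q)\to\frac12q^\top S^{-1}q$. Moreover, $U_\lambda^*(q)\ge|q|-\max_{B_1}U_\lambda$. By dominated convergence,

$$
\lambda^{d/2}I_\lambda(z)=\int e^{-U_\lambda^*(q)}\,dq
$$

has a finite positive limit. By (3), $\lambda(v_\lambda-u)(z)\to0$, and hence $r_\lambda(z)\to0$. In view of (4), $\int\chi|r_\lambda|\to0$.

Now modify $G_{\lambda,\tau}$ by keeping only the indices in $\mathcal I:=\{i:\sup|\varphi_i|>\tau\}$. By bounded overlap, the discarded pieces sum to $O(\tau)$, and they vanish outside $B_3$. So (12) and (13) remain valid.

For $i\in\mathcal I$, the Lipschitz bound on $\varphi_i$ gives $\int|\varphi_i|\gtrsim\tau^{d+1}$. Therefore,

$$
\tau^{d+1}\lambda^{-d/2}\sum_{i\in\mathcal I}\eta_i^{-1}\lesssim\sum_i\int\chi_i|r_\lambda|=\int\chi|r_\lambda|\longrightarrow0 .
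$$

For fixed $\tau$, Hölder's inequality and (10) now yield

$$
\sum_{i\in\mathcal I}\eta_i^\theta\le\Bigl(\sum_i\eta_i\Bigr)^{\frac{1+\theta}2}\Bigl(\sum_{i\in\mathcal I}\eta_i^{-1}\Bigr)^{\frac{1-\theta}2}=o(\lambda^{d/2}).
$$

Thus $2^{-Jd/2}N(2^{J-l},4^{-l})\to0$ for each fixed $l$. These terms are dominated by the summable sequence in (14). Accuracy $C2^{-J}\Theta$ is therefore reached with $o(2^{Jd/2})$ Gaussians. This completes the proof of Proposition 9. ∎

## Appendix C: Proof of Theorem 2

For $K=1$ take $Q=0$, so assume $K\ge2$. Put $t:=K^{-1/d}$ and $\omega:=\omega^+(f,t)$. Let $h\ne0$ with $z\pm h\in B_2$, and let $n:=\lceil|h|/t\rceil$. Then

$$
\Delta_h^2f(z)=\sum_{|j|<n}(n-|j|)\,\Delta_{h/n}^2f(z+jh/n)\le n^2\omega\le2\omega+2\omega|h|^2/t^2 .
$$

Hence, with $P(z):=\omega|z|^2/t^2$, the function $U:=P-f$ satisfies $\Delta_h^2U\ge-2\omega$.

On a segment in $B_2$, subtract from $U$ its affine interpolant at the endpoints. Let the difference attain its maximum $\sigma$ at $z$, and choose $h$ so that $z+h$ is the nearer endpoint. Then $z-h$ lies in the segment, and

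$$
-2\omega\le\Delta_h^2U(z)\le0+\sigma-2\sigma .
$$

So $\sigma\le2\omega$. By induction, every convex combination of $n+1$ points of $B_2$ satisfies

$$
U\Bigl(\sum\nolimits_i a_iz_i\Bigr)\le\sum\nolimits_i a_iU(z_i)+2n\omega .
$$

Let $\bar U$ be the convex envelope of $U$ on $B_2$. By Carathéodory's theorem, combinations of $d+2$ points suffice to compute it. Therefore,

$$
0\le U-\bar U\le2(d+1)\omega .
$$

Both $P$ and $\bar U$ are convex and bounded in absolute value by $4\omega/t^2+\|f\|_\infty\le4K^{2/d}\varepsilon_K(f)$. Rescale them and apply Proposition 9 to each, with $\lfloor K/2\rfloor$ terms. Since $f=P-\bar U-(U-\bar U)$, the difference $Q\in\mathcal Q_K$ of the two approximants has the stated weights and satisfies

$$
|\chi f-Q|\lesssim\varepsilon_K(f)\,\Theta\quad\text{on }\mathbb R^d .
$$

Parts (i)–(iii) follow, because $\chi=1$ on $B_1$ and $\Theta\in L_2(\mathbb R^d)$. For (iv), apply the second assertion of Proposition 9 to each of the two convex functions. ∎

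## Appendix D: Proof of Theorem 3

The proof counts sign patterns, as in [22], after turning exponentials on a grid into polynomials, as in [21]. It uses Warren's theorem [20]: for $n\ge P$, any $n$ real polynomials of degree at most $D$ in $P$ variables realize at most $(4eDn/P)^P$ sign vectors in $\{\pm1\}^n$.

Let $q:=\lceil C_0(K\log2K)^{1/d}\rceil$, $n:=q^d$, and $\delta:=1/(q\sqrt d)$. Let $\nu$ range over $\{0,\dots,q-1\}^d$. For any $Q\in\mathcal Q_K$ and $x\in\mathbb R^d$, there are real numbers $a_k,b_{ki},c_{kil}$ such that, for all $\nu$,

$$
Q(x+\delta\nu)=\sum_{k=1}^Ka_k\prod_ib_{ki}^{\nu_i}\prod_{i\le l}c_{kil}^{\nu_i\nu_l}.
$$

The right-hand sides are $n$ fixed polynomials in these numbers, of degree at most $3d^2q^2$.

Assign to $(Q,x)$ the pattern whose $\nu$th entry is $+1$ if $Q(x+\delta\nu)>0$, and $-1$ otherwise. This is a strict sign vector once a small positive threshold is subtracted, and the threshold counts as one more variable. Thus $P=1+K(d+1)(d+2)/2$, and there are at most $\exp(CK\log2q)$ patterns. For $C_0$ large enough, $n\ge P$ and this number is smaller than $e^{n/8}$.

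By Hoeffding's inequality, a uniformly random sign vector differs from a given pattern in fewer than $n/4$ places with probability at most $e^{-n/8}$. Hence some $\sigma\in\{\pm1\}^n$ differs from every pattern in at least $n/4$ places.

Fix a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)^d$, and set

$$
f(z):=c_0\,\delta^\beta\sum\nolimits_\nu\sigma_\nu\,\varphi(z/\delta-\nu).
$$

The summands have disjoint supports, so

$$
|\Delta_h^2f|\lesssim c_0\,\delta^\beta\min\{1,|h|^2/\delta^2\}\le c_0|h|^\beta .
$$

Thus $f\in\mathcal H^\beta$ for small $c_0$. For every $Q\in\mathcal Q_K$ and $x\in[0,\delta]^d$, the choice of $\sigma$ gives

$$
\sum\nolimits_\nu|f-Q|(x+\delta\nu)\ge\frac n4\,c_0\,\delta^\beta\varphi(x/\delta).
$$

Integrate over $x$. Since $[0,q\delta]^d\subset B_1$, it follows that $\|f-Q\|_{L_1(B_1)}\gtrsim\delta^\beta\gtrsim(K\log2K)^{-\beta/d}$. The two-sided bound follows from Hölder's inequality and Theorem 2. ∎

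## Appendix E: Proof of Theorem 4

### A. Proof of Theorem 4(i)

For an integer $n\ge1$ and a step $\delta>0$, consider the univariate operator

$$
(\mathcal D\phi)(x):=4^{-n}\sum_{j=-n}^n(-1)^j\binom{2n}{n+j}\phi(x+j\delta).
$$

Its Fourier multiplier at frequency $y$ is $\sin^{2n}(\delta y/2)$. Let $T$ apply $\mathcal D$ in each of the $d$ coordinates. Then $T$ is a combination of translations by vectors in $[-n\delta,n\delta]^d$, and the absolute values of its coefficients sum to one. It annihilates affine functions.

*Action on Gaussians.* Let $\phi(x)=e^{-(x-x_0)^2/\sigma^2}$. Always $|\mathcal D\phi|\le1$. By Fourier inversion,

$$
|\phi^{(2n)}|\le\sigma^{-2n}(2n)!/n!\le(2n/\sigma^2)^n .
$$

If $\sigma^2\ge n\delta^2$, this gives $|\mathcal D\phi|\le(n\delta^2/(2\sigma^2))^n\le2^{-n}$ everywhere. If $\sigma^2<n\delta^2$ and $|x-x_0|\ge2n\delta$, then all the sampled values of $\phi$ are at most $e^{-n}$. In both cases, $|\mathcal D\phi(x)|\le2^{-n}$ whenever $|x-x_0|\ge2n\delta$.

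A Gaussian with diagonal covariance matrix is a product of univariate ones. Consequently,

$$
|TQ|\le KW2^{-n}\quad\text{outside the $K$ cubes }m_k+[-2n\delta,2n\delta]^d. \tag{15}
$$

*Action on $f_0$.* Let $\Pi:=\{z:\sum_iz_i=0\}$. The identity $-|t|=\frac2\pi\int_0^\infty(\cos(ty)-1)\,y^{-2}\,dy$ gives, on $\Pi$,

$$
Tf_0=\frac\delta\pi\int_0^\infty\frac{\sin^{2nd}y}{y^2}\,dy\ \ge\ a:=\frac{c_0\delta}{\sqrt n}
$$

for some $c_0\in(0,1]$. The inequality follows by integrating over $|y-\pi/2|\le n^{-1/2}$ only. Since $Tf_0$ is $\sqrt d$-Lipschitz, $Tf_0\ge a/2$ on the cylinder $S$ of half-height $a/(2\sqrt d)$ around the disc $\Pi\cap B_{1/4}$. Its volume satisfies $\operatorname{vol}S\asymp a$.

*Choice of parameters.* Each cube in (15) covers a fraction $O((n\delta)^{d-1})$ of $S$. Choose $\delta$ by $n\delta=c_1K^{-1/(d-1)}$. For small $c_1$, the cubes cover at most half of $S$, and $S+[-n\delta,n\delta]^d\subset B_1$. Now

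$$
a=c_0c_1K^{-1/(d-1)}n^{-3/2}.
$$

Take $n:=\lceil C_1\log2KW\rceil$, with $C_1$ so large that $KW2^{-n}\le a/4$. Then $|T(f_0-Q)|\ge a/4$ on at least half of $S$. By Minkowski's inequality,

$$
\|f_0-Q\|_{L_p(B_1)}\ge\|T(f_0-Q)\|_{L_p(S)}\gtrsim a^{1+1/p}.\qquad∎
$$

### B. Proof of Theorem 4(ii)

Every $f\in\mathcal S^2$ is the difference of two convex functions bounded by $3$ on $B_2$. For each of them, repeat parts C–E of Appendix B with the metric $(\operatorname{tr}H)I$ in place of $H$. This metric dominates $H$, so it inherits (7) and (8). The proofs of (11) and (12) are unchanged, and all Gaussians are now isotropic. Only the count changes.

Since $\operatorname{tr}H\lesssim\lambda^2$, one has $\eta_i\lesssim\lambda^{d/2}$. The divergence theorem, applied to $\nabla F_\lambda(z)+\lambda z$, gives $\int_{B_3}\operatorname{tr}H\lesssim\lambda$. By disjointness, the number of balls $E_i$ is at most a constant times

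$$
\int_{B_3}(\operatorname{tr}H)^{d/2}\lesssim\lambda^{d-2}\int_{B_3}\operatorname{tr}H\lesssim\lambda^{d-1}.
$$

So (13) becomes $N(\lambda,\tau)\lesssim\tau^{-\theta}\lambda^{d-1+\theta d/2}$. Summing as in (14), accuracy $C2^{-J}$ is reached with $O(2^{J(d-1+\theta d/2)})$ Gaussians. Choosing $\theta$ small in terms of $\kappa$ completes the proof. ∎

## Appendix F: Proof of Proposition 6

The propagation of semiconcavity is classical [3], and the argument is included for completeness. Consider the functions $Q$ on $\mathbb R^d\times\mathfrak A$ such that every $Q(\cdot,a)$ is bounded by $M/(1-\alpha)$, is $\ell$-Lipschitz, and satisfies $\Delta_h^2Q(\cdot,a)\le\Lambda|h|^\beta$. This set contains zero and is closed under uniform limits. For any $Q$ in it, $V:=\min_aQ(\cdot,a)$ has the same three properties.

Put $y:=\Phi(s,a,w)$ and $y_\pm:=\Phi(s\pm h,a,w)$. Comparing $V(y)$ with the value of $V$ at the midpoint of $y_+$ and $y_-$ gives

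$$
V(y_+)+V(y_-)-2V(y)\le\Lambda\Bigl|\frac{y_+-y_-}2\Bigr|^\beta+\ell\,|y_++y_--2y|\le(\Lambda L^\beta+\ell M)|h|^\beta .
$$

Since $M+\alpha L\ell=\ell$ and $M+\alpha(\Lambda L^\beta+\ell M)=\Lambda$, the mapping $\mathcal T^\diamond$ preserves the set. Its fixed point $Q^\diamond$ therefore belongs to it. Hence $\varepsilon_K(Q^\diamond(\cdot,a))\le\Gamma K^{-\beta/d}$, and Theorem 2 proves (i).

By Assumption 5(iii), both Bellman mappings are $\alpha$-contractions for $\|\cdot\|_{\mathfrak S}$. Thus every bounded $Q$ satisfies

$$
(1-\alpha)\|Q-Q^\diamond\|_{\mathfrak S}\le\|Q-\mathcal T^\diamond Q\|_{\mathfrak S}\le(1+\alpha)\|Q-Q^\diamond\|_{\mathfrak S}.
$$

Applying the left inequality to $\hat Q$, and the right one to the approximant of part (i), proves the first bound in (ii).

Since $\mu$ is greedy for $\hat Q$, one has $0\le Q^\diamond(s,\mu(s))-\min_aQ^\diamond(s,a)\le2\|\hat Q-Q^\diamond\|_{\mathfrak S}$ on $\mathfrak S$. Subtracting the two fixed-point equations then gives

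$$
\|Q_\mu^\diamond-Q^\diamond\|_{\mathfrak S}\le\alpha\|Q_\mu^\diamond-Q^\diamond\|_{\mathfrak S}+2\alpha\|\hat Q-Q^\diamond\|_{\mathfrak S},
$$

which proves the second bound. ∎
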